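\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\trunc}[1]{\underline{#1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\qedsym}{\hfill$\blacksquare$}

\title{\LARGE \bf Sharp Spatial Decay of Individual Value Functions\\ in Linear-Quadratic Control of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a network can learn its value function from local data only if that function depends weakly on distant agents. For linear-quadratic problems with $N$ agents and couplings that decay exponentially at rate $\gamma$, Olsson, Zhang, Tegling and Li proved such a property, with a decay rate that vanishes like $1/\ln N$. We improve their rate on every network. We then determine the best decay that holds uniformly in $N$ when balls of radius $r$ contain $O(e^{hr})$ agents, as they do in all graphs of bounded degree. The worst-case error of truncating a value function at radius $r$ has four regimes. It is exponentially small for $\gamma>h$. It equals $\exp(-(2\rho+o(1))\sqrt{2hr/\ln r})$ for $\gamma=h$, where $\rho$ is the stability rate. It is of exact order $r^{-2\rho/\ln(h/(2\gamma-h))}$ for $h/2<\gamma<h$, and it does not tend to zero for $\gamma\le h/2$. In particular, the factor $\ln N$ can be removed if and only if $\gamma>h$. The lower bounds are attained on graphs of degree at most four, and the results extend to Q-functions.
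\end{abstract}

\section{INTRODUCTION}
In a large networked system, each controller typically sees only a small part of the state. This restriction costs little when the influence of one agent on another fades with distance, a principle that underlies both distributed optimal control~\cite{bamieh,shin,zhang} and scalable reinforcement learning~\cite{qu}. For the linear quadratic regulator (LQR) with spatially exponentially decaying (SED) dynamics, Olsson, Zhang, Tegling and Li~\cite{olsson} showed that the value function of each agent decays away from that agent, and built an actor-critic method on this fact. Their rate is of order $1/\ln N$ for $N$ agents. It therefore gives little information on well-connected networks, whose diameter may itself be of order $\ln N$. A similar loss occurs for the optimal gain in the work of Zhang, Li and Li, who ask whether it is intrinsic~\cite[Remark~1]{zhang}.

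Bounds that do not depend on $N$ are known in more restrictive settings. For couplings of finite range, \cite{shin} treats the optimal gain and \cite{zhou} the optimal closed-loop responses, and both assume subexponential growth of the graph to control truncation errors. Decay of local Q-functions is studied in~\cite{yan}, again for finite range. For couplings of infinite range, the classical tools are exponential weights~\cite{combes} and algebras of decaying matrices~\cite{jaffard}, the latter applied to Lyapunov and Riccati equations in~\cite{motee}. These tools rely on summable couplings. On a graph of exponential growth, however, the row sums of an SED matrix need not be bounded uniformly in $N$.

Non-summable couplings have been studied in quantum state transfer. There the hopping amplitudes on a lattice follow a power law, and the transfer time changes character when the exponent crosses the dimension and half the dimension~\cite{guo,tran,yuan}. Our two thresholds are the analogues of these. Our lower bounds also borrow an idea from those works, namely to spread a signal uniformly over growing clusters and then refocus it.

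\textbf{Contributions.} In Section~\ref{sec:decay}, we first increase the decay rate in the main theorem of~\cite{olsson} under the same hypotheses. This step uses a weighted-norm argument of the classical kind. Our main result, Theorem~\ref{thm:main}, then gives matching upper and lower bounds, uniform in $N$, for every ratio of the coupling rate $\gamma$ to the growth exponent $h$ of the network. It shows that stability enforces locality throughout the non-summable range $h/2<\gamma\le h$, and it identifies the exact exponents. To our knowledge, neither the upper nor the lower bounds in this range were known. We also find the optimal constant in the $1/\ln N$ rate whenever that rate cannot be avoided. The extremal networks are designed in Section~\ref{sec:design}.

\vspace{4pt}
\noindent\textbf{Notation.} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Vectors and matrices are partitioned by agent, with blocks $x_a$ and $[X]_{ab}$, block rows $[X]_{a:}$ and block columns $[X]_{:b}$. We put $|x|_1=\sum_a\|x_a\|$ and $t_+=\max(t,0)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ lies between two positive constants. Constants $C,C_1,\dots$ depend only on the parameters in the assumptions, never on $N$ or on the block sizes, and $C$ may change from line to line.

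\section{Preliminaries \& Problem Setup}

\subsection{SED Systems and Network Growth}
The agents $[N]=\{1,\dots,N\}$, $N\ge2$, carry a distance $d\ge0$ that is symmetric, vanishes on the diagonal and obeys the triangle inequality. The main example is the shortest-path distance of a graph. Let $\Nb_i^r=\{j:d(i,j)<r\}$, and let $\Pi_i^r$ be the coordinate projection onto the agents \emph{outside} $\Nb_i^r$. The state evolves as
\begin{equation*}
x(t+1)=Ax(t)+Bu(t)+\xi(t),\qquad u(t)=Kx(t),
\end{equation*}
with i.i.d.\ centered Gaussian noise $\xi$. Agent $i$ pays $x_i^\top[S]_{ii}x_i+u_i^\top[R]_{ii}u_i$ per step, where $S\succeq0$ and $R\succ0$ are block diagonal.

\begin{definition}[\cite{olsson,zhang}]
A matrix $X$ is \emph{$(c,\gamma)$-SED} if $\|[X]_{lj}\|\le ce^{-\gamma d(l,j)}$ for all $l,j$. It is \emph{$(c,\gamma)$-SED away from $i$} if
\begin{equation*}
\|[X]_{lj}\|\le ce^{-\gamma\max(d(i,l),d(i,j))}\qquad\text{for all }l,j.
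\end{equation*}
It is \emph{$(\tau,\rho)$-stable} if $\|X^k\|\le\tau e^{-\rho k}$ for all integers $k\ge0$.
\end{definition}

Our first assumption collects the hypotheses of~\cite{olsson}. Throughout, $c_A,c_B,\tau\ge1$ and $c_K,\gamma,\kappa,\rho>0$.

\begin{assumption}[Dynamics and policy]\label{ass:sys}
The matrices $A$, $B$, $K$ are SED with rate $\gamma$ and constants $c_A$, $c_B$, $c_K$. Moreover, $[K]_{ij}=0$ for $j\notin\Nb_i^\kappa$, and $L=A+BK$ is $(\tau,\rho)$-stable.
\end{assumption}

\begin{assumption}[Growth]\label{ass:growth}
There are $v\ge1$ and $h>0$ such that $|\{j:d(i,j)\le r\}|\le ve^{hr}$ for all $i$ and all $r\ge0$.
\end{assumption}

A graph of maximum degree $\Delta\ge3$ satisfies Assumption~\ref{ass:growth} with $v=3$ and $h=\ln(\Delta-1)$. For grids of fixed dimension, any $h>0$ is allowed. We write $\theta=\gamma/h$.

\subsection{Individual Value Functions and Q-functions}
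Up to additive constants, the average-cost value function and Q-function of agent $i$ are quadratic forms in $x$ and in $(x,u)$~\cite{olsson}. Their matrices satisfy
\begin{align}
P_i&=M_i+L^\top P_iL,\qquad M_i=S_i+[K]_{i:}^\top[R]_{ii}[K]_{i:},\label{eq:P}\\
H_i&=\operatorname{diag}(S_i,R_i)+(A\ \ B)^\top P_i\,(A\ \ B),\label{eq:H}
\end{align}
where $S_i$ and $R_i$ keep only the $(i,i)$ blocks of $S$ and $R$. Put $c_M=\|[S]_{ii}\|+\|[R]_{ii}\|c_K^2$. The main theorem of~\cite{olsson} states that, under Assumption~\ref{ass:sys}, $P_i$ is $(c^0,\gamma^0)$-SED away from $i$ with
\begin{equation}\label{eq:old}
c^0=\frac{\|M_i\|\tau^2}{1-e^{-2\rho}}+2c_M,\qquad
\gamma^0=\frac{\rho\gamma}{\rho+\ln(Nc_A+N^2c_Bc_K)}.
\end{equation}
A critic that observes only $\Nb_i^r$ works with the truncation $\trunc{P}_i^r=(I-\Pi_i^r)P_i(I-\Pi_i^r)$.

\vspace{4pt}
\noindent\textbf{Problem Statement.} Fix the parameters $c_A,c_B,c_K,\gamma,\kappa,\tau,\rho,v,h$. Let $\mathcal S$ be the class of all systems, of any size, that satisfy Assumptions~\ref{ass:sys} and~\ref{ass:growth} and the normalization $\|S\|,\|R\|\le1$. We seek the worst-case entry and the worst-case truncation error at distance $r$,
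\begin{equation*}
E(r)=\sup_{\mathcal S,\,i}\ \sup_{\max(d(i,l),d(i,j))\ge r}\|[P_i]_{lj}\|,
\qquad
T(r)=\sup_{\mathcal S,\,i}\|P_i-\trunc{P}_i^r\|.
\end{equation*}
Clearly $E\le T$. A version of~\eqref{eq:old} without $N$ holds on $\mathcal S$ exactly when $E$ decays exponentially.

\section{Sharp Decay for the Individual Value and Q-functions}\label{sec:decay}
We begin with a bound that needs no growth condition. For $0<\mu\le\gamma$, let
\begin{equation*}
\sigma_\mu=\max_a\sum_be^{-(\gamma-\mu)d(a,b)},\qquad \nu=\max_a|\Nb_a^\kappa|,\qquad
\Lambda_\mu=\max\big\{2e^\rho,\ \sigma_\mu\big(c_A+c_Bc_K\min(\sigma_\mu,\nu)\big)\big\}.
\end{equation*}

\begin{theorem}\label{thm:any}
Under Assumption~\ref{ass:sys}, for every $\mu\in(0,\gamma]$, the matrix $P_i$ is $(2c^0,\Gamma_\mu)$-SED away from $i$, where
\begin{equation*}
\Gamma_\mu=\frac{2\rho\mu}{\rho+\ln\Lambda_\mu}.
\end{equation*}
Moreover, $\|P_i-\trunc{P}_i^r\|\le4\sigma_\mu c^0e^{-\Gamma_\mu r}$ for all $r\ge0$.
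\end{theorem}

The proof is given in Appendix~\ref{app:any}.

\begin{remark}
The choice $\mu=\gamma$ gives $\sigma_\mu=N$. Hence $\Gamma_\gamma>\gamma^0$ on every instance, and $\Gamma_\gamma\ge2\gamma^0$ once $N\ge2e^\rho$. If $\nu$ stays bounded, then $\Gamma_\gamma/\gamma^0\to4$ as $N\to\infty$. If Assumption~\ref{ass:growth} holds with $h<\gamma$, any $\mu<\gamma-h$ gives bounds independent of both $N$ and $\kappa$, by~\eqref{eq:tail} and~\eqref{eq:Z} below.
\end{remark}

For $\gamma\le h$, the sums $\sigma_\mu$ can grow with $N$ for every $\mu$, and a different argument is needed. A signal can make a long jump with little loss only if it is already shared by many agents. We therefore track how widely the signal is spread, as well as how far it has traveled. For $h/2<\gamma<h$, define
\begin{equation*}
\lambda=\frac{h}{2\gamma-h}>1,\qquad \alpha=\frac{2\rho}{\ln\lambda}.
\end{equation*}

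\begin{lemma}\label{lem:prop}
Let Assumption~\ref{ass:growth} hold. Let $U$ be $(c,\gamma)$-SED with $\|U^k\|\le\tau$ for all $k\ge0$, and let $x$ be a unit vector supported on $\Nb_i^\kappa$.
\begin{enumerate}
\item[(i)] If $h/2<\gamma<h$, then for all $k,r\ge0$,
\begin{equation*}
\|\Pi_i^rU^kx\|\le\tau\exp\Big(1-\frac{r}{C\lambda^k}\Big).
\end{equation*}
\item[(ii)] If $\gamma=h$ and $\eta\in(0,1)$, then for all integers $n\ge n_0$,
\begin{equation*}
\|\Pi_i^rU^kx\|\le Cn^{-\eta n}\qquad\text{whenever }k\le n\text{ and }hr\ge(1+5\eta)n^2\ln n.
\end{equation*}
\end{enumerate}
Here $C$ depends only on $c,\gamma,\kappa,\tau,v,h$, and $n_0$ depends only on these and $\eta$.
\end{lemma}

Thus a signal covers a distance $O(\lambda^k)$ in $k$ steps in the first case, and at most about $k^2\ln k/h$ in the second. The proof is in Appendix~\ref{app:prop}. Weighing these distances against the damping $e^{-\rho k}$ leads to the main result, which is proved in Appendix~\ref{app:main}.

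\begin{theorem}\label{thm:main}
Let $v\ge16$.
\begin{enumerate}
\item[(a)] If $\gamma>h$, then $E(r)\le T(r)\le Ce^{-r/C}$. The optimal rates $\gamma_E=\liminf_{r\to\infty}-\frac1r\ln E(r)$ and $\gamma_T=\liminf_{r\to\infty}-\frac1r\ln T(r)$ satisfy
\begin{equation*}
\gamma_E\sim\gamma_T\sim\frac{2\rho\,\delta}{\ln(1/\delta)}
\end{equation*}
as $\delta=\gamma-h\downarrow0$, with all parameters other than $\gamma$ fixed.
\item[(b)] If $\gamma=h$, then as $r\to\infty$,
\begin{equation*}
-\ln E(r)\sim4\rho\sqrt{\frac{hr}{\ln r}},\qquad -\ln T(r)\sim2\rho\sqrt{\frac{2hr}{\ln r}}.
\end{equation*}
\item[(c)] If $h/2<\gamma<h$, then $E(r)\asymp r^{-2\alpha}$ and $T(r)\asymp r^{-\alpha}$ for $r\ge1$.
\item[(d)] If $\gamma\le h/2$, then $e^{-4\rho}\le E(r)\le T(r)\le C$ for all $r$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $v\ge16$ is needed only for the lower bounds on $E$ and $T$. These use scalar agents, $K=0$, $B=S=R=I$ and $\|A\|\le e^{-\rho}$, on connected graphs of degree at most four. All edges have length $(\ln2)/h$, which merely fixes the unit of distance. For $h=\ln2$, the distance is the usual hop count.
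\end{remark}

By Theorem~\ref{thm:main}, the dependence on $N$ in~\eqref{eq:old} can be removed on $\mathcal S$ if and only if $\gamma>h$. In the other cases, Theorem~\ref{thm:any} has the best possible leading constant, even if a prefactor polynomial in $N$ is permitted.

\begin{corollary}\label{cor:log}
Let $\gamma\le h$ and $v\ge16$. Uniformly over $\mathcal S$, the matrix $P_i$ is $(C,(2-o(1))\rho\gamma/\ln N)$-SED away from $i$ as $N\to\infty$. Conversely, there are systems in $\mathcal S$ with $N\to\infty$, and agents $i$, with the following property. For each fixed $p\ge0$, if $P_i$ is $(N^p,\gamma')$-SED away from $i$, then $\gamma'\le(2+o(1))\rho\gamma/\ln N$.
\end{corollary}

For the Q-functions, we partition $H_i$ by agent, grouping $x_j$ with $u_j$.

\begin{corollary}\label{cor:Q}
Fix $\bar b\ge1$ and restrict $\mathcal S$ to systems with $\|A\|,\|B\|\le\bar b$. Then Theorem~\ref{thm:main} holds with $H_i$ in place of $P_i$ in the definitions of $E$ and $T$.
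\end{corollary}

For fixed $\gamma>h$, such a norm bound holds automatically by~\eqref{eq:tail}. Both corollaries are proved in Appendix~\ref{app:cor}.

These results determine the observation radius that guarantees a truncation error of at most $\epsilon$ for all network sizes. As $\epsilon\to0$, it is
\begin{equation*}
O(\ln(1/\epsilon)),\qquad (1+o(1))\frac{\ln^2(1/\epsilon)\,\ln\ln(1/\epsilon)}{4\rho^2h},\qquad \Theta(\epsilon^{-1/\alpha})
\end{equation*}
in cases (a), (b) and (c), respectively. In case (d), no finite radius suffices.

\section{Worst-Case Network Design}\label{sec:design}
All lower bounds come from one construction. Its graph is a variant of the butterfly network~\cite{leighton}, and its dynamics pass a signal along a chain of clusters. A \emph{design} consists of integers $k,w\ge1$, integers $s_0,\dots,s_k\ge0$, and integers $g_t\ge\max(1,s_{t-1},s_t)$, such that
\begin{equation}\label{eq:design}
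\theta g_t+2w(\theta-1)_+\le\frac{s_{t-1}+s_t}{2}+\log_2w,\qquad t=1,\dots,k.
\end{equation}
We write $G=\sum_tg_t$ and $d_0=(\ln2)/h$.

\subsection{Graph Architecture: Windows and Gaps}
Take a path, whose vertices we call \emph{levels} and whose edges we call \emph{links}. The path consists of \emph{windows} $I_0,\dots,I_k$, each made of $w$ consecutive levels, and of \emph{gaps}. Gap $t$ has $g_t$ links and joins the last level of $I_{t-1}$ to the first level of $I_t$.

Consider binary strings with $\max_ts_t$ \emph{data bits} and two disjoint groups $W_0,W_1$ of $w-1$ \emph{auxiliary bits} each. We label links by bit positions as follows.
\begin{itemize}
\item The $w-1$ links inside $I_t$ are labeled by the bits of $W_{t\bmod2}$, one each.
\item The first $\max(s_{t-1},s_t)$ links of gap $t$ are labeled by data bits $1,\dots,\max(s_{t-1},s_t)$. Its other links have no label.
\end{itemize}
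An agent is a pair (level, string). Two agents are joined by an edge of length $d_0$ if their levels are consecutive and their strings agree, except possibly in the bit that labels the link between those levels. Degrees are at most four. The graph is connected because every bit labels some link.

\subsection{Dynamics: Transport Between Clusters}
The cluster $\Cl_t$ consists of the agents whose level is in $I_t$ and whose data bits beyond the first $s_t$ are zero. Thus
\begin{equation}\label{eq:size}
|\Cl_t|=w\,4^{w-1}2^{s_t}\le8^{w-1}2^{s_t}.
\end{equation}
Let $a\in\Cl_{t-1}$ and $b\in\Cl_t$. Their levels are separated by gap $t$ and by some number $q_{ab}\le2(w-1)$ of window links. These window links have distinct labels, since consecutive windows use different groups. Call $(a,b)$ \emph{matched} if their auxiliary bits agree outside these $q_{ab}$ labels. Define a scalar matrix $U$ by
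\begin{equation*}
U_{ab}=w^{-1}\,2^{-q_{ab}-(s_{t-1}+s_t)/2}\qquad\text{for matched }(a,b)\in\Cl_{t-1}\times\Cl_t,\quad1\le t\le k,
\end{equation*}
with all other entries zero. The system is $A=e^{-\rho}U$, $B=S=R=I$, $K=0$.

The windows let the signal use $w$ different jump lengths at once. This produces the term $\log_2w$ in~\eqref{eq:design}, which is what gives the sharp constants at and near $\gamma=h$.

\begin{lemma}\label{lem:design}
Let $v\ge16$. Every design gives a system in $\mathcal S$. For each $i\in\Cl_0$, there is an agent $j$ with
\begin{equation}\label{eq:lowentry}
d(i,j)\ge d_0G,\qquad [P_i]_{jj}\ge e^{-2\rho k}\,2^{-s_0-s_k}\,64^{1-w}.
\end{equation}
Furthermore, with $\omega=e^{-2\rho k}\,2^{-s_0}\,8^{1-w}$,
\begin{equation}\label{eq:low}
T(r)\ge\|P_i-\trunc{P}_i^r\|\ge\omega\quad\text{and}\quad E(2r)\ge\omega^2\qquad\text{for all }r\le d_0G.
\end{equation}
\end{lemma}

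The proof, in Appendix~\ref{app:design}, exhibits a unit vector $x$ that vanishes on $\Nb_i^r$ and has $x^\top P_ix\ge\omega$. Any function of the states in $\Nb_i^r$ takes the same value at $x$ and at $0$, and so errs by at least $\omega/2$ at one of them. The lower bounds on $T$ therefore apply, up to a factor of two, to every local approximation of the value function.

\section{Examples}
Consider first a rectangular planar grid, as in the thermal control example of~\cite{olsson}. Here
\begin{equation*}
\sigma_{\gamma/2}\le\Big(\sum_{n\in\mathbb Z}e^{-\gamma|n|/2}\Big)^2=\coth^2(\gamma/4).
\end{equation*}
Theorem~\ref{thm:any} thus gives an explicit exponential bound on the truncation error, valid for any number of rooms and any controller range.

Next, take the hop distance ($h=\ln2$) with $\gamma=\frac34\ln2$ and $\rho=\frac12\ln2$. The choice $w=1$, $s_t=g_t=2^t$ satisfies~\eqref{eq:design} with equality, and gives $G=2^{k+1}-2$ and $\omega=2^{-k-1}$. The dynamics are $(1,\gamma)$-SED and contract by $1/\sqrt2$ at each step. Even so, truncation at radius $r=G$ leaves an error of at least $1/(r+2)$. Since $\alpha=1$, Theorem~\ref{thm:main}(c) shows that this is the worst possible order. In this family, $r\asymp\ln N$, which is the scale at which~\eqref{eq:old} gives no decay.

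\section{Conclusions and Future Work}
We have determined how fast individual value and Q-functions decay, uniformly in the network size, for every ratio of coupling rate to volume growth. Exponential decay holds exactly when $\gamma>h$, and some decay holds exactly when $\gamma>h/2$.

Three questions remain. Our lower bounds concern the worst graph of a given growth, and particular graphs may behave better. Theorem~\ref{thm:main} keeps the controller range $\kappa$ fixed, and we have not determined the exponents when $\kappa$ grows with $r$. Finally, we have answered the question of~\cite{zhang} for the Lyapunov equation of a given policy, and have not treated the optimal gain.

\appendix

\subsection{Auxiliary lemmas: SED matrices under a growth bound}\label{app:aux}
Assumption~\ref{ass:growth} is in force throughout this subsection.

\begin{lemma}\label{lem:sums}
For every agent $a$, set $J\subseteq[N]$, $D\ge0$ and $\beta>h$,
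\begin{align}
\sum_{b\in J}e^{-\gamma d(a,b)}&\le v^\theta\sum_{n=1}^{|J|}n^{-\theta},\label{eq:rank}\\
\sum_{b:\,d(a,b)\ge D}e^{-\beta d(a,b)}&\le\frac{v\beta}{\beta-h}\,e^{-(\beta-h)D}.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
If $b$ is the $n$th closest element of $J$ to $a$, then $n\le ve^{hd(a,b)}$. Hence $e^{-\gamma d(a,b)}\le(v/n)^\theta$, which gives~\eqref{eq:rank}. Since $e^{-\beta d}=\int_d^\infty\beta e^{-\beta y}\,dy$, the sum in~\eqref{eq:tail} is at most $\int_D^\infty\beta e^{-\beta y}ve^{hy}\,dy$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $U$ be $(c,\gamma)$-SED with $\gamma>h/2$, and let $U_D$ keep only the blocks with $d(a,b)\le D$. Then
\begin{equation*}
\|(U-U_D)y\|\le Ce^{-(\gamma-h/2)D}|y|_1.
\end{equation*}
If $\gamma=h$, then also $|U_Dy|_1\le C(1+D)|y|_1$.
\end{lemma}
\begin{proof}
By the triangle inequality, it suffices to treat $y$ supported on one agent $a$. Then
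\begin{equation*}
\|(U-U_D)y\|^2\le c^2\|y\|^2\sum_{b:\,d(a,b)>D}e^{-2\gamma d(a,b)},
\end{equation*}
and~\eqref{eq:tail} applies with $\beta=2\gamma$. For $\gamma=h$, apply~\eqref{eq:rank} to the ball of radius $D$ around $a$. This gives $|U_Dy|_1\le cv(1+\ln v+hD)\|y\|$.
\end{proof}

The next lemma controls the spreading in a single step. Its proof uses the standard estimate for best $m$-term approximation, see~\cite{devore}.

\begin{lemma}\label{lem:step}
Let $U$ be $(c,\gamma)$-SED with $h/2<\gamma<h$, and let $s,p\ge0$. Suppose that $y$ is supported on a set $F$ with $|F|\le e^s$. Then there is a set $F'$ such that
\begin{itemize}
\item $|F'|\le\exp(\lambda s+C_1(1+p))$;
\item every agent of $F'$ is within distance $C_1(1+s+p)$ of $F$;
\item the part of $Uy$ outside $F'$ has norm at most $e^{-p}\|y\|$.
\end{itemize}
The constant $C_1$ depends only on $c,\gamma,v,h$.
\end{lemma}
\begin{proof}
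We may assume $\|y\|=1$, so that $|y|_1\le e^{s/2}$. Put $z=Uy$. Sort its block norms as $z_1^*\ge z_2^*\ge\cdots$, and let $J_n$ consist of the first $n$ agents in this order (all agents if $n>N$). Since $\theta<1$, \eqref{eq:rank} gives, for $n\le N$,
\begin{equation*}
nz_n^*\le\sum_{b\in J_n}\|z_b\|\le c\sum_a\|y_a\|\sum_{b\in J_n}e^{-\gamma d(a,b)}\le\frac{cv^\theta}{1-\theta}\,e^{s/2}n^{1-\theta}.
\end{equation*}
Because $2\theta-1=1/\lambda>0$, there is $C'\ge1$ such that
\begin{equation*}
\sum_{n>m}(z_n^*)^2\le C'e^sm^{-1/\lambda}\qquad\text{for all integers }m\ge1.
\end{equation*}
For $m=\lceil(4C'e^{s+2p})^\lambda\rceil$, the part of $z$ outside $J_m$ therefore has norm at most $e^{-p}/2$.

On agents farther than $D$ from $F$, the vector $z$ agrees with $(U-U_D)y$. By Lemma~\ref{lem:cut}, this part has norm at most $Ce^{s/2-(\gamma-h/2)D}$. This is at most $e^{-p}/2$ if $D=C_1(1+s+p)$ and $C_1$ is large. Let $F'$ consist of the agents of $J_m$ within distance $D$ of $F$. For large $C_1$, we also have $m\le\exp(\lambda s+C_1(1+p))$.
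\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}
Write $M_i=Z_i^\top Z_i$, where
\begin{equation*}
Z_i=\begin{pmatrix}[S]_{ii}^{1/2}[I]_{i:}\\ {}[R]_{ii}^{1/2}[K]_{i:}\end{pmatrix}.
\end{equation*}
The block columns of $Z_i$ vanish outside $\Nb_i^\kappa$, and
\begin{equation}\label{eq:Z}
\|[Z_i]_{:j}\|\le\sqrt{c_M}\,e^{-\gamma d(i,j)},\qquad
\|M_i\|=\|Z_i\|^2\le\sum_j\|[Z_i]_{:j}\|^2\le c_M\min(\sigma_\mu,\nu).
\end{equation}
By stability, and since $P_i-\trunc{P}_i^r=P_i\Pi_i^r+\Pi_i^rP_i(I-\Pi_i^r)$, we have
\begin{equation}\label{eq:series}
P_i=\sum_{k\ge0}(Z_iL^k)^\top(Z_iL^k),\qquad \|P_i-\trunc{P}_i^r\|\le2\|P_i\Pi_i^r\|.
\end{equation}

For a matrix $Y$, let $f_j(Y)=e^{\mu d(i,j)}\|[Y]_{:j}\|$. If $X$ is $(c,\gamma)$-SED, the triangle inequality gives
\begin{equation*}
f_j(YX)\le c\sum_lf_l(Y)\,e^{-(\gamma-\mu)d(l,j)}.
\end{equation*}
The kernel on the right is symmetric, with row sums at most $\sigma_\mu$. Hence right multiplication by $X$ increases each of $\max_jf_j$ and $\sum_jf_j$ by a factor of at most $c\sigma_\mu$. For $X=K$, only pairs with $d(l,j)<\kappa$ contribute, so the factor is at most $c_K\min(\sigma_\mu,\nu)$. For $L=A+BK$, it is therefore at most $\Lambda_\mu$. Starting from~\eqref{eq:Z}, we obtain
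\begin{equation}\label{eq:weighted}
\|[Z_iL^k]_{:j}\|\le\sqrt{c_M}\,\Lambda_\mu^ke^{-\mu d(i,j)},\qquad
\|Z_iL^k\Pi_i^r\|\le\sigma_\mu\sqrt{c_M}\,\Lambda_\mu^ke^{-\mu r}.
\end{equation}
Also $\|Z_iL^k\|\le\zeta e^{-\rho k}$, where $\zeta=\tau\|M_i\|^{1/2}$.

As in~\cite{olsson,zhang}, we split the series into early and late terms, but we use stability in the early terms too. Let $k_0=\mu r/(\rho+\ln\Lambda_\mu)$. Since $\Lambda_\mu e^{-\rho}\ge2$,
\begin{align*}
\sum_{k\ge0}\zeta e^{-\rho k}\min\big\{\zeta e^{-\rho k},\sqrt{c_M}\,\Lambda_\mu^ke^{-\mu r}\big\}
&\le\frac{\zeta^2e^{-2\rho k_0}}{1-e^{-2\rho}}+2\zeta\sqrt{c_M}\,e^{-\mu r}(\Lambda_\mu e^{-\rho})^{k_0}\\
&=\Big(\frac{\zeta^2}{1-e^{-2\rho}}+2\zeta\sqrt{c_M}\Big)e^{-\Gamma_\mu r}\le2c^0e^{-\Gamma_\mu r}.
\end{align*}
The last step uses $2\zeta\sqrt{c_M}\le\zeta^2+c_M$. By~\eqref{eq:series} and~\eqref{eq:weighted}, the left side with $r=d(i,j)$ bounds $\|[P_i]_{lj}\|$. Since $P_i$ is symmetric, this proves the first claim. For any $r$, the left side multiplied by $\sigma_\mu\ge1$ bounds $\|P_i\Pi_i^r\|$, which proves the second. \qedsym

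\subsection{Proof of Lemma~\ref{lem:prop}}\label{app:prop}
In both parts we construct vectors $x^{(t)}$ supported near $i$, with $x^{(0)}=x$. Telescoping gives
\begin{equation}\label{eq:tele}
\|U^kx-x^{(k)}\|=\Big\|\sum_{t=0}^{k-1}U^{k-1-t}\big(Ux^{(t)}-x^{(t+1)}\big)\Big\|\le\tau\sum_{t=0}^{k-1}\|Ux^{(t)}-x^{(t+1)}\|.
\end{equation}

\emph{Part (i).} Fix $p\ge0$ and define
\begin{equation*}
p_t=p+t+\ln(4\tau),\qquad s_0=\ln v+h\kappa,\qquad s_{t+1}=\lambda s_t+C_1(1+p_t).
\end{equation*}
Let $F_0=\Nb_i^\kappa$. Given $x^{(t)}$ supported on $F_t$ with $|F_t|\le e^{s_t}$, apply Lemma~\ref{lem:step} with parameters $s_t,p_t$ to obtain $F_{t+1}$. Let $x^{(t+1)}$ be the restriction of $Ux^{(t)}$ to $F_{t+1}$. Then $|F_{t+1}|\le e^{s_{t+1}}$, so the construction continues.

If $\|x^{(t)}\|\le2\tau$ for all $t<k$, then~\eqref{eq:tele} yields
\begin{equation}\label{eq:err}
\|U^kx-x^{(k)}\|\le2\tau^2\sum_{t\ge0}e^{-p_t}\le\tau e^{-p},
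\end{equation}
and hence $\|x^{(k)}\|\le2\tau$. By induction, \eqref{eq:err} holds for every $k$. Solving the recursion gives
\begin{equation*}
s_t\le\lambda^t\Big(s_0+C_1\sum_{n\ge0}\lambda^{-n-1}(1+p_n)\Big)\le C(1+p)\lambda^t.
\end{equation*}
The distance from $i$ to any agent of $F_k$ is thus at most
\begin{equation*}
\kappa+\sum_{t<k}C_1(1+s_t+p_t)<C_2(1+p)\lambda^k
\end{equation*}
for a suitable $C_2$. If $r\ge C_2\lambda^k$, choose $p=r/(C_2\lambda^k)-1$. Then $\Pi_i^rx^{(k)}=0$, and~\eqref{eq:err} proves the claim with $C=C_2$. For smaller $r$, the claim follows from $\|U^k\|\le\tau$.

\emph{Part (ii).} For $1\le t\le n$, put
\begin{equation*}
D_t=\frac2h(1+\eta)(t+\eta n)\ln n,\qquad x^{(t)}=U_{D_t}x^{(t-1)}.
\end{equation*}
Since $D_t\le8n\ln n/h$, the factor $C(1+D_t)$ in Lemma~\ref{lem:cut} is at most $n^{1+\eta}$ for large $n$. Also $|x|_1\le(ve^{h\kappa})^{1/2}$. Hence $|x^{(t)}|_1\le Cn^{(1+\eta)t}$, and Lemma~\ref{lem:cut} gives, for $t<n$,
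\begin{equation*}
\|Ux^{(t)}-x^{(t+1)}\|\le Ce^{-hD_{t+1}/2}\,n^{(1+\eta)t}\le Cn^{-\eta n-1}.
\end{equation*}
By~\eqref{eq:tele}, $\|U^kx-x^{(k)}\|\le Cn^{-\eta n}$ for all $k\le n$. The support of $x^{(k)}$ lies within distance
\begin{equation*}
\kappa+\sum_{t=1}^nD_t=\big((1+\eta)(1+2\eta)+o(1)\big)\frac{n^2\ln n}{h}
\end{equation*}
of $i$. Since $(1+\eta)(1+2\eta)<1+5\eta$, this is less than $r$ for large $n$, and then $\Pi_i^rx^{(k)}=0$. \qedsym

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}
\emph{Growth.} Consider a walk of at most $n$ edges from a fixed agent. Suppose that its first and last levels are $m$ links apart, and that it overshoots the interval between them by $y$ levels on the left and $y'$ on the right. Then $m+2y+2y'\le n$. The walk crosses only $m+y+y'$ distinct links, and only the bits labeling those links can change. Allowing for both directions of travel, the number of possible endpoints is at most
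\begin{equation*}
\sum_{y,y'\ge0}\ \sum_{m=0}^{n-2y-2y'}2\cdot2^{m+y+y'}\le\sum_{y,y'\ge0}4\cdot2^{n-y-y'}=16\cdot2^n.
\end{equation*}
Taking $n=\lfloor r/d_0\rfloor$ verifies Assumption~\ref{ass:growth}.

\emph{Decay.} Let $(a,b)\in\Cl_{t-1}\times\Cl_t$ be matched. Every bit in which $a$ and $b$ differ labels a link between their levels. Hence $d(a,b)=d_0(g_t+q_{ab})$ and $e^{-\gamma d(a,b)}=2^{-\theta(g_t+q_{ab})}$. Since $(\theta-1)q_{ab}\le2w(\theta-1)_+$, condition~\eqref{eq:design} gives $U_{ab}\le e^{-\gamma d(a,b)}$. Thus $A$ is $(1,\gamma)$-SED.

\emph{Stability.} Fix $a\in\Cl_{t-1}$. On each of the $w$ levels of $I_t$, the number $q=q_{ab}$ is constant, and exactly $2^{q+s_t}$ agents $b$ are matched with $a$. So every row of the submatrix of $U$ on $\Cl_{t-1}\times\Cl_t$ sums to $2^{(s_t-s_{t-1})/2}$. In the same way, every column sums to $2^{(s_{t-1}-s_t)/2}$. The product of these sums is one, so the submatrix has norm at most one by the Schur test. The $k$ submatrices occupy disjoint rows and disjoint columns. Therefore $\|U\|\le1$, and the system belongs to $\mathcal S$.

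\emph{Lower bounds.} Let $z^\top$ be row $i$ of $U^k$. The vector $z$ is nonnegative and supported on $\Cl_k$, whose agents are at distance at least $d_0G$ from $i$. Multiplying the row sums shows that its entries add up to $2^{(s_k-s_0)/2}$. By Cauchy--Schwarz and~\eqref{eq:size},
\begin{equation*}
\|z\|^2\ge\frac{2^{s_k-s_0}}{|\Cl_k|}\ge2^{-s_0}8^{1-w},\qquad
\max_jz_j^2\ge\frac{2^{s_k-s_0}}{|\Cl_k|^2}\ge2^{-s_0-s_k}64^{1-w}.
\end{equation*}
By~\eqref{eq:series}, $P_i\succeq e^{-2\rho k}zz^\top$, which proves~\eqref{eq:lowentry}. For $r\le d_0G$, the unit vector $x=z/\|z\|$ satisfies $\trunc{P}_i^rx=0$ and $x^\top P_ix\ge\omega$. This proves the first part of~\eqref{eq:low}.

Finally, the conditions on a design are symmetric in $s_{t-1}$ and $s_t$. Hence the mirrored sequences $(s_0,\dots,s_k,\dots,s_0)$ and $(g_1,\dots,g_k,g_k,\dots,g_1)$ form a design with $2k$ steps. Applying~\eqref{eq:lowentry} to it gives $E(2r)\ge\omega^2$. \qedsym

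\subsection{Proof of the main result: Theorem~\ref{thm:main}}\label{app:main}
Put $\bar\nu=ve^{h\kappa}$, so that $\nu\le\bar\nu$. Each block of $BK$ is a sum of at most $\bar\nu$ nonzero products. Hence $U=e^\rho L$ is $(c,\gamma)$-SED with $c=e^\rho(c_A+\bar\nu c_Bc_K)$, and $\|U^k\|\le\tau$ for all $k$. The same is true of $U^\top$. For this $c$, let $\varphi_k(r)\le\tau$ be the supremum of $\|\Pi_i^rU^kx\|$ over all networks, agents, matrices and vectors that satisfy the standing hypotheses of Lemma~\ref{lem:prop}.

\begin{lemma}\label{lem:reduce}
With $\Phi_\beta(r)=\sum_{k\ge0}e^{-\beta k}\varphi_k(r)$, we have
\begin{equation*}
T(r)\le C\,\Phi_{2\rho}(r),\qquad E(r)\le C\,\Phi_{4\rho}(r/2).
\end{equation*}
\end{lemma}
\begin{proof}
By~\eqref{eq:Z}, $\|Z_i\|\le C$ on $\mathcal S$. The range of $Z_i^\top$ consists of vectors supported on $\Nb_i^\kappa$, so $\|Z_iU^k\Pi_i^r\|\le C\varphi_k(r)$. The first bound now follows from~\eqref{eq:series}.

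For the second, assume by symmetry that $d(i,j)\ge r$. Let $x$ and $y$ be unit vectors supported on $\Nb_i^\kappa$ and on $\{j\}$, respectively. With $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$,
\begin{equation*}
x^\top U^ky=\big((U^\top)^{k_1}x\big)^\top\big(U^{k_2}y\big).
\end{equation*}
Split this inner product into the agents outside and inside $\Nb_i^{r/2}$. The latter all lie outside $\Nb_j^{r/2}$. Therefore $|x^\top U^ky|\le\tau\varphi_{k_1}(r/2)+\tau\varphi_{k_2}(r/2)$, and~\eqref{eq:series} gives
\begin{equation*}
\|[P_i]_{lj}\|\le C\sum_{k\ge0}e^{-2\rho k}\big(\varphi_{\lceil k/2\rceil}(r/2)+\varphi_{\lfloor k/2\rfloor}(r/2)\big).
\end{equation*}
Each $\varphi_n$ occurs at most four times, always with $k\ge2n-1$. This proves the second bound.
\end{proof}

We now treat the four cases, in reverse order.

\emph{Case (d).} The upper bound follows from Lemma~\ref{lem:reduce} and $\varphi_k\le\tau$. For the lower bound, take $k=w=1$, $s_0=0$ and $s_1=g_1=s$. Since $\theta\le1/2$, this is a design for every $s\ge1$. It has $\omega=e^{-2\rho}$ and $G=s$, so~\eqref{eq:low} gives $E(r)\ge e^{-4\rho}$ for all $r$.

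\emph{Case (c).} Let $r\ge1$ and $k_0=\lfloor\log_\lambda r\rfloor$. For $\beta\in\{2\rho,4\rho\}$, Lemma~\ref{lem:prop}(i) gives
\begin{equation*}
\Phi_\beta(r)\le\tau e^{1-\beta k_0}\sum_{n\in\mathbb Z}e^{-\beta n}\exp(-\lambda^{-n}/C)\le C'r^{-\beta/\ln\lambda},
\end{equation*}
since the series converges at both ends. Together with Lemma~\ref{lem:reduce} and the boundedness of $\Phi_\beta$, this proves the upper bounds.

For the lower bounds, take
\begin{equation*}
w=1,\qquad s_0=\lceil2/(\lambda-1)\rceil,\qquad s_t=g_t=\lfloor\lambda s_{t-1}\rfloor.
\end{equation*}
The sequence $s_t$ is nondecreasing, and~\eqref{eq:design} reduces to $s_t\le\lambda s_{t-1}$, so this is a design. From $s_t-\frac1{\lambda-1}\ge\lambda\big(s_{t-1}-\frac1{\lambda-1}\big)$ we get $G\ge s_k\ge\lambda^k/(\lambda-1)$. Thus $d_0G\ge r$ for some $k\le\log_\lambda r+C$, and then $\omega\ge r^{-\alpha}/C$. Now apply~\eqref{eq:low}, noting that $E(r)\ge E(2r)$.

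\emph{Case (b).} Write $\psi(r)=\sqrt{2hr/\ln r}$. Fix $\eta\in(0,1)$, and let $n$ be the largest integer with $(1+5\eta)n^2\ln n\le hr$. Then $n\sim\psi(r)/\sqrt{1+5\eta}$. We use Lemma~\ref{lem:prop}(ii) for $k\le n$ and $\varphi_k\le\tau$ for $k>n$. For large $r$ and $\beta\in\{2\rho,4\rho\}$, this gives
\begin{equation*}
\Phi_\beta(r)\le C(n^{-\eta n}+e^{-\beta n})\le2Ce^{-\beta n}.
\end{equation*}
Since $\eta$ is arbitrary, Lemma~\ref{lem:reduce} yields
\begin{equation}\label{eq:crit}
-\ln T(r)\ge(2\rho-o(1))\,\psi(r),\qquad -\ln E(r)\ge(4\rho-o(1))\,\psi(r/2).
\end{equation}

Conversely, for $k\ge2$ take
\begin{equation*}
m=\lfloor\log_2(k/\ln k)\rfloor,\qquad w=2^m,\qquad s_t=2mt,\qquad g_t=s_t.
\end{equation*}
Both sides of~\eqref{eq:design} equal $2mt$, so this is a design. It has $d_0G=d_0mk(k+1)\sim k^2\ln k/h$. Since $s_0=0$ and $w=o(k)$, it also has $-\ln\omega\sim2\rho k$. The least $k$ with $d_0G\ge r$ satisfies $k\sim\psi(r)$. Hence~\eqref{eq:low} shows that both bounds in~\eqref{eq:crit} are asymptotically exact. It remains to note that $\psi(r/2)\sim\sqrt{hr/\ln r}$.

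\emph{Case (a).} Fix $\eta\in(0,1)$ and let $\mu=(1-\eta)\delta$. By~\eqref{eq:tail} with $D=0$, we have $\sigma_\mu\le v\gamma/(\eta\delta)$. The constant $c^0$ is bounded on $\mathcal S$ by~\eqref{eq:Z}, so Theorem~\ref{thm:any} gives exponential decay of $T$. Since $\nu\le\bar\nu$, we also have $\ln\Lambda_\mu\le\ln(1/\delta)+O(1)$ as $\delta\downarrow0$, uniformly over $\mathcal S$. As $\eta$ is arbitrary,
\begin{equation*}
\gamma_E\ge\gamma_T\ge(2-o(1))\frac{\rho\delta}{\ln(1/\delta)}.
\end{equation*}

For the converse, let
\begin{equation*}
w=\Big\lceil\frac1{\theta-1}\Big\rceil,\qquad s=\Big\lfloor\frac{\log_2w}{\theta-1}\Big\rfloor-2w.
\end{equation*}
Since $\theta-1=\delta/h$, we have $d_0s\sim\ln(1/\delta)/\delta$. In particular, $s\ge1$ for small $\delta$. Take all $s_t$ and $g_t$ equal to $s$. Then~\eqref{eq:design} reads $(\theta-1)(s+2w)\le\log_2w$, which holds. By~\eqref{eq:lowentry},
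\begin{equation*}
E(kd_0s)\ge e^{-2\rho k}\,4^{-s}\,64^{1-w}\qquad\text{for every }k\ge1.
\end{equation*}
Letting $k\to\infty$ with $\delta$ fixed gives $\gamma_E\le2\rho/(d_0s)$, and the right side is $(2+o(1))\rho\delta/\ln(1/\delta)$. \qedsym

\subsection{Proof of Corollaries~\ref{cor:log} and~\ref{cor:Q}}\label{app:cor}
\emph{Corollary~\ref{cor:log}.} Apply Theorem~\ref{thm:any} with $\mu=\gamma$. On $\mathcal S$, we have $c^0\le C$ and $\Lambda_\gamma\le CN$, which proves the first claim.

For the second, take $w=1$, $k=s^2$, $s_t=s$ and $g_t=\lfloor s/\theta\rfloor$, and let $s\to\infty$. This is a design because $\theta\le1$. It has $N=(G+1)2^s$ agents, so $\ln N\sim s\ln2$ and $d_0G\sim s^2\ln N/\gamma$. If $P_i$ is $(N^p,\gamma')$-SED away from $i\in\Cl_0$, then~\eqref{eq:lowentry} forces
\begin{equation*}
\gamma'd_0G\le2\rho s^2+2s\ln2+p\ln N=(2+o(1))\rho s^2.
\end{equation*}
Dividing by $d_0G$ gives the claim. \qedsym

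\emph{Corollary~\ref{cor:Q}.} Let $J=\left(\begin{smallmatrix}I\\K\end{smallmatrix}\right)$ and $\tilde A=J(A\ \ B)$. Equations~\eqref{eq:P} and~\eqref{eq:H} give $P_i=J^\top H_iJ$, and therefore
\begin{equation*}
H_i=\operatorname{diag}(S_i,R_i)+\tilde A^\top H_i\tilde A.
\end{equation*}
This is~\eqref{eq:P} for a system on the same network, with local states $(x_j,u_j)$, state matrix $\tilde A$, state cost $\operatorname{diag}(S,R)$, and zero input and feedback matrices.

The matrix $\tilde A$ is SED with rate $\gamma$ and constant $(c_A+c_B)(1+\bar\nu c_K)$. The Schur test gives $\|K\|\le\bar\nu c_K$, and $\tilde A^k=JL^{k-1}(A\ \ B)$ for $k\ge1$. Thus $\tilde A$ is $(\tilde\tau,\rho)$-stable with $\tilde\tau=2\bar be^\rho\tau(1+\bar\nu c_K)$. The parameters $\gamma,h,\rho$ are unchanged, and the new constants do not depend on $\gamma$. All upper bounds of Theorem~\ref{thm:main} therefore apply to $H_i$.

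The systems of Section~\ref{sec:design} have $\|A\|,\|B\|\le1$ and $K=0$. For them, the state-state submatrix of $H_i$ is $S_i+A^\top P_iA=P_i$. Hence the lower bounds apply to $H_i$ as well. \qedsym

\end{document}
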